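# A Short Proof of the Herbrich–Graepel Margin Bound for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the margin bound of Herbrich and Graepel. The bound applies simultaneously to all homogeneous linear classifiers that separate an iid sample of size $m$ with positive normalised margin. It is logarithmic in the inverse margin and depends on the dimension $n$ only through $\min(m,n)$. Our proof uses one training example to confine the weight vector to a spherical cap, covers the high-risk classifiers in that cap by finitely many high-risk classifiers, and tests these on the remaining examples. It needs the Cauchy–Schwarz inequality, the scaling of Euclidean volume and the union bound. We recover the theorem in full, including the case of fewer examples than dimensions, with the same margin term and smaller remaining terms.

## 1 Introduction

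Margin bounds relate the generalisation error of a linear classifier to the distance between its decision boundary and the training data. The early bound of Shawe-Taylor et al. [11] grows quadratically in the inverse margin. Using a PAC-Bayesian theorem of McAllester [10], Herbrich and Graepel [4] obtained a bound that grows only logarithmically in the inverse *normalised* margin, at the price of a factor $\min(m,n)$. They represent a classifier as the majority vote over a spherical cap of consistent classifiers and estimate the surface area of that cap.

Later work has largely concerned bounds of a different form. Langford and Shawe-Taylor [6] removed the dimension by using Gaussian distributions over classifiers, and Biggs and Guedj [2] gave short proofs along these lines. Jin and Wang [5] sharpened the PAC-Bayesian analysis in finite dimension. More recently, dimension-free bounds of optimal order were proved by Larsen and Schalburg [7] for all large-margin classifiers, and by Hanneke and Kontorovich [3] for the hard-margin support vector machine. The dimension-free bounds are polynomial in the inverse margin, so they do not contain the result of [4]. We know of no earlier proof of that result other than its authors' PAC-Bayesian one.

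In this paper we derive the bound from a single covering argument. The main idea is to cover only those classifiers that have both a large risk and a large margin on the first training example, and to choose the centres of the cover among them. The first condition makes each centre unlikely to be consistent with the sample. The second makes the cover small, and reduces it to one point when the margin is close to one.

The ingredients are known separately. That a margin makes all nearby classifiers consistent is the starting point of [4]. Covers chosen inside sets defined by the true error probability were used by Luedtke and Ahmed [9] for chance-constrained optimisation. Fixing part of the sample and testing on the rest is the sample compression idea of Littlestone and Warmuth [8]. Ashlagi et al. [1] point out that for very large margins the triangle inequality alone gives dimension-free learnability. Counting separated points by volume is standard [12, Section 4.2]. Our contribution is to combine these ideas so that they give the bound of [4], with its constants, for all $m$ and $n$. No result from these works is assumed.

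Section 2 states the theorem of Herbrich and Graepel. Sections 3 and 4 contain the proof, and Section 5 compares it with the original. We write vectors in bold and random variables in sans serif, and $|N|$ denotes the cardinality of a set $N$.

## 2 A PAC-Bayesian Margin Bound

Let $z=((x_1,y_1),\dots,(x_m,y_m))$ be drawn iid from a probability measure $\mathbf P_{\mathsf Z}$ on $\mathcal X\times\{-1,+1\}$. Let $\phi:\mathcal X\to\mathcal K$ be a measurable map into a feature space $\mathcal K\subseteq\ell_2$ of dimension $n$, where $n=\infty$ is allowed, and let $\mathcal W$ be the unit sphere of $\mathcal K$. Each $\mathbf w\in\mathcal W$ defines a classifier and its risk,

$$
h_{\mathbf w}(x)=\operatorname{sign}\langle \mathbf w,\phi(x)\rangle,
\qquad
R[\mathbf w]=\mathbf P_{\mathsf Z}\big(h_{\mathbf w}(\mathsf X)\ne \mathsf Y\big).
$$

The normalised margin of $\mathbf w$ is

$$
\Gamma_z(\mathbf w)=\min_{1\le i\le m}\langle \mathbf w,\mathbf u_i\rangle,
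\qquad
\mathbf u_i=\frac{y_i\,\phi(x_i)}{\|\phi(x_i)\|},
$$

with $\mathbf u_i=\mathbf 0$ if $\phi(x_i)=\mathbf 0$. Note that $\Gamma_z(\mathbf w)\le 1$, and that $\langle \mathbf w,\mathbf u_i\rangle>0$ implies $h_{\mathbf w}(x_i)=y_i$. Throughout, $d=\min(m,n)$. The result to be proved is Theorem 3 of [4].

**Theorem 1 (Herbrich–Graepel margin bound).** *Fix $\mathbf P_{\mathsf Z}$ and $\delta>0$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma_z(\mathbf w)>0$ satisfies*

$$
R[\mathbf w]\le\frac2m\left(d\ln\frac1{1-\sqrt{1-\Gamma_z^2(\mathbf w)}}+2\ln m+\ln\frac1\delta+2\right).
\tag{1}
$$

The setting of [4] also assumes that some linear classifier generates the labels. We shall not need this. We abbreviate the margin term by

$$
c(\gamma)=2d\ln\frac1{1-\sqrt{1-\gamma^2}},
\tag{2}
$$

which is a strictly decreasing bijection from $(0,1]$ onto $[0,\infty)$.

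## 3 Covering Analysis

We first treat a fixed margin $\gamma$. A *$\gamma$-net* of a set $B\subseteq\mathcal K$ is a subset $N\subseteq B$ such that every point of $B$ is at distance at most $\gamma$ from some point of $N$. The requirement $N\subseteq B$ is essential below.

**Lemma 1 (Nets in a cap).** *Let $0<\gamma<1$, $s=\sqrt{1-\gamma^2}$ and $\|\mathbf u\|\le1$. Let $B$ be any subset of $\{\mathbf w\in\mathcal W:\langle \mathbf w,\mathbf u\rangle>\gamma\}$.*

*(a) If $n<\infty$, then $B$ has a $\gamma$-net with at most $(1-s)^{-2n}$ points.*

*(b) If $s\le 2/5$, then $B$ has a $\gamma$-net with at most one point, whatever the dimension.*

*Proof.* The set $B$ lies in the ball of radius $s$ about $\gamma\mathbf u$, because for $\mathbf w\in B$

$$
\|\mathbf w-\gamma\mathbf u\|^2\le 1-2\gamma\langle \mathbf w,\mathbf u\rangle+\gamma^2<1-\gamma^2=s^2 .
$$

(a) Consider points of $B$ at pairwise distances greater than $\gamma$. The balls of radius $\gamma/2$ about them are disjoint and lie in a ball of radius $s+\gamma/2$. Comparing volumes, there are at most $(1+2s/\gamma)^n$ such points. A largest collection of this kind is a $\gamma$-net, since otherwise a point could be added to it. Finally, $\gamma=\sqrt{(1-s)(1+s)}\ge1-s$ gives

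$$
1+\frac{2s}{\gamma}\le\frac{1+s}{1-s}\le\frac1{(1-s)^2}.
$$

(b) The diameter of $B$ is at most $2s\le4/5$, whereas $\gamma\ge\sqrt{21}/5>4/5$. So any one point of $B$ is a $\gamma$-net. If $B$ is empty, take the empty net. ∎

We apply the lemma to the classifiers of large risk.

**Lemma 2 (Fixed margin bound).** *For all $0<\gamma<1$ and $\varepsilon>0$, the event*

$$
E(\gamma,\varepsilon)=\{z:\ \text{some }\mathbf w\in\mathcal W\text{ has }\Gamma_z(\mathbf w)>\gamma\text{ and }R[\mathbf w]>\varepsilon\}
$$

*has probability at most $\exp(c(\gamma)+1-m\varepsilon)$.*

*Proof.* We may assume $\varepsilon<1$, as otherwise the event is empty. We may then assume $c(\gamma)<m$, as otherwise the bound exceeds one. Fix the first example and put

$$
B=\{\mathbf w\in\mathcal W:\ \langle \mathbf w,\mathbf u_1\rangle>\gamma,\ R[\mathbf w]>\varepsilon\}.
$$

This set has a $\gamma$-net $N$ with $|N|\le e^{c(\gamma)}$. If $d=n$, this is Lemma 1(a). If $d=m$, then $c(\gamma)<m$ gives $(1-s)^{-2}<e<25/9$ for $s=\sqrt{1-\gamma^2}$, so $s<2/5$ and Lemma 1(b) applies. We choose $N$ before drawing the other $m-1$ examples.

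Suppose that $\mathbf w$ witnesses $E(\gamma,\varepsilon)$. Then $\mathbf w\in B$, so $\|\mathbf w-\mathbf v\|\le\gamma$ for some $\mathbf v\in N$. By the Cauchy–Schwarz inequality,

$$
\langle \mathbf v,\mathbf u_i\rangle\ge\langle \mathbf w,\mathbf u_i\rangle-\|\mathbf w-\mathbf v\|>0
\qquad(i=2,\dots,m).
\tag{3}
$$

Thus some member of $N$ classifies examples $2,\dots,m$ correctly. But every member of $N\subseteq B$ has risk greater than $\varepsilon$. By independence and the union bound, the probability that this happens is at most

$$
|N|(1-\varepsilon)^{m-1}\le e^{c(\gamma)-(m-1)\varepsilon}\le e^{c(\gamma)+1-m\varepsilon}.
$$

Integrating over the first example completes the proof.¹ ∎

¹ The event $E(\gamma,\varepsilon)$ is measurable, because it is defined by an open set of tuples $(\mathbf u_1,\dots,\mathbf u_m)$. The net serves only to bound the probability of each section of this event, so it need not depend measurably on the first example.

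## 4 A Margin Bound by Covering

To let the margin depend on the sample, we round $c(\Gamma_z(\mathbf w))$ to an integer.

**Theorem 2 (Covering margin bound).** *In the setting of Section 2, fix $\mathbf P_{\mathsf Z}$ and $0<\delta<1$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ with $\Gamma_z(\mathbf w)>0$ satisfies*

$$
R[\mathbf w]\le\frac1m\left(2d\ln\frac1{1-\sqrt{1-\Gamma_z^2(\mathbf w)}}+\ln m+\ln\frac1\delta+2\right).
\tag{4}
$$

*Proof.* For $k=1,\dots,m$ define $\gamma_k\in(0,1)$ and $\varepsilon_k>0$ by

$$
c(\gamma_k)=k,\qquad m\varepsilon_k=k+1+\ln(m/\delta).
$$

By Lemma 2, each event $E(\gamma_k,\varepsilon_k)$ has probability at most $\delta/m$. Hence with probability at least $1-\delta$ none of them occurs.

Take such a sample, take any $\mathbf w$ with $\Gamma_z(\mathbf w)>0$, and put $t=c(\Gamma_z(\mathbf w))$. If $t\ge m$, the right side of (4) exceeds one. Otherwise $k=\lfloor t\rfloor+1$ lies in $\{1,\dots,m\}$. Since $t<k$ and $c$ is decreasing, $\Gamma_z(\mathbf w)>\gamma_k$. As $E(\gamma_k,\varepsilon_k)$ does not occur,

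$$
R[\mathbf w]\le\varepsilon_k\le\frac{t+2+\ln(m/\delta)}m ,
$$

which is (4). ∎

*Proof of Theorem 1.* For $\delta\ge1$ there is nothing to prove. For $\delta<1$, the right side of (1) exceeds that of (4) by $(3\ln m+\ln(1/\delta)+2)/m>0$. ∎

## 5 Comparative Study

The proof in [4] rests on seven steps, several of which are quoted or only outlined there. The table shows what takes their place.

| Step in [4] | Present proof |
|---|---|
| PAC-Bayesian theorem for subsets of version space | Finite union bounds |
| Comparison of Bayes and Gibbs risks | Not needed |
| Agreement of the vote over a cap with its centre | Not needed |
| Inclusion of a cap in version space | Inequality (3) |
| Area of a cap as a ratio of trigonometric integrals | Not needed |
| Estimate of that ratio | Volume scales as $r^n$, in Lemma 1(a) |
| Marginalisation to replace $n$ by $\min(m,n)$ | A one-point net, in Lemma 1(b) |

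The last step of [4] reduces the problem to the span of the training data. A weight vector outside that span calls for further argument, since it and its projection agree on the sample but may have different risks. Our proof makes no projection and treats all weight vectors alike. It also shows why the case $d=m$ is easy: whenever the bound is non-trivial there, the margin is so large that a single classifier covers the whole cap.

A routine covering argument would not give Theorem 1. Covering the whole sphere at radius $\gamma/2$ leads to the estimate $(1+4/\gamma)^n\ge5^n$. Its logarithm does not vanish as $\gamma\to1$, and it is useless for $n>m$. Conditioning on one example removes both defects, because it replaces the radius $1$ by $\sqrt{1-\gamma^2}$. Choosing the net among high-risk classifiers then avoids any comparison between the risk of a classifier and that of its neighbour.

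## 6 Conclusion

The Herbrich–Graepel bound follows from counting the high-risk classifiers near one training example. If one of them has a large margin on the whole sample, then a member of a small net of high-risk classifiers is consistent with the other $m-1$ examples, and this is unlikely. The argument proves the bound for every positive normalised margin, every sample size and every dimension, and it uses no prior or randomised classifier.
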